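# The optimal sample size for estimating the dimensionality in sliced inverse regression under second moments

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the rank $d$ of the sliced inverse regression matrix built on $H$ nonrandom slices, assuming only that the $p$-dimensional regressor has finite second moments. The estimator penalizes the eigenvalues of a nonsymmetric matrix, and its error probability is bounded for all $n,p,H,d$. Suppose further that the regressor is standardized, the slices are equiprobable, the within-slice covariances have norm at most $\kappa$, $d\le D$, and the nonzero eigenvalues are at least $\lambda$. For $H\ge4$, $2\le D<\min(p,H)$, $1\le\kappa\le H$ and $\lambda\le1/13$, we prove that the sample size necessary and sufficient for a worst-case error probability below $1/4$ is, up to absolute constants,
$$\frac{\sqrt{\kappa pH}}{\lambda}+H\log D .$$
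The value $\kappa=H$ puts no restriction on the within-slice covariances.

**Keywords** Dimensionality · Heavy tails · Minimax sample size · Permanent · Sliced inverse regression

## 1 Introduction

Consider a regressor $X$ in $\mathbb R^p$ and a real response $Y$ that follow the model of Li (1991),
$$Y=f(b_1'X,\dots,b_K'X,\varepsilon),\tag{1}$$
where $K<p$, the function $f$ and the vectors $b_j$ are unknown, and $\varepsilon$ is independent of $X$. The *linearity condition* requires $\mathbb E(X\mid b_1'X,\dots,b_K'X)$ to be affine in the conditioning variables. Sliced inverse regression (SIR) divides the range of $Y$ into $H$ slices and studies the covariance matrix $\Gamma$ of the slice means of $X$. Under the linearity condition, the rank $d$ of $\Gamma$ is at most $K$, and it is the number of directions that SIR can recover. Our subject is the estimation of $d$.

The first methods were sequential tests (Li, 1991; Bura and Cook, 2001). Nkiet (2008) proved that a penalized sum of eigenvalues gives a weakly consistent estimator under second moments alone. In his theorem the distribution, $p$ and $H$ are fixed, and the penalty has order $n^{-\beta}$ with $0<\beta<1/2$. Zhu et al. (2006) obtained consistency of a BIC-type criterion for slowly diverging $p$. Later proposals include the ladle and predictor augmentation estimators (Luo and Li, 2016, 2021) and a ridge ratio criterion that covers local alternatives (Zhu et al., 2016).

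Sharp high-dimensional results for SIR mostly concern the directions, with $d$ known and $X$ normal or sub-Gaussian (Lin et al., 2018a, 2021; Huang et al., 2023). For detecting a single index with normal regressors, Lin et al. (2018b) found the boundary $\sqrt p/n$ in the nonsparse case. For a matrix observed in sub-Gaussian noise, Bunea et al. (2011) select an arbitrary rank by thresholding singular values; in our scaling their threshold is $(p+H)/n$.

The work closest to our method is that of Chen et al. (2021) and Bao et al. (2025, 2026), who recover low-rank signals from the eigenvalues of asymmetrized data. In particular, Bao et al. (2025) use the product of two independent copies of the data matrix and point out its resistance to heavy tails. They take a signal of fixed rank, comparable dimensions, and noise built from independent entries.

We keep the moment assumption of Nkiet (2008) and let $p$, $H$, $d$ and the eigenvalues vary freely. The coordinates of $X$ may be dependent, and their covariance may change from slice to slice. For standardized regressors and equiprobable slices we determine the minimax sample size up to absolute constants, in the parameter range (3) below. To our knowledge, no earlier result does this under second moments. The main difficulty is that $d$ may be as large as $\min(p,H)-1$, and asymmetrization alone is then insufficient.

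Section 2 shows why the usual estimate of $\Gamma$ has to be changed. Section 3 gives the estimator and its error bound, and Sect. 4 states its optimality. The results of these last two sections are proved in Sect. 5.

## 2 Background and motivation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. A prime denotes transposition without conjugation, and a star denotes the adjoint. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Assume $\mathbb E|X|^2<\infty$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Let $I_1,\dots,I_H$ be a nonrandom partition with $p_h=P(Y\in I_h)>0$, and put $p_*=\min_hp_h$. Denote by $\mu_h$ and $\Sigma_h$ the mean and covariance of $X$ given $Y\in I_h$, and set
$$\tau_h=\mu_h-\mathbb EX,\qquad \Gamma=\sum_{h=1}^Hp_h\tau_h\tau_h',\qquad \Delta^2=\sum_{h=1}^H\|\Sigma_h\|\operatorname{tr}\Sigma_h .$$
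The nonzero eigenvalues of $\Gamma$ are $\lambda_1\ge\dots\ge\lambda_d$. When $d=0$ we put $\lambda_d=\infty$.

If $\operatorname{Cov}X=I$, then $\sum_hp_h\Sigma_h=I-\Gamma$. For equiprobable slices this gives
$$\max_h\|\Sigma_h\|\le H,\qquad \Delta^2\le pH\max_h\|\Sigma_h\|.\tag{2}$$

To compare estimators, take parameters satisfying
$$H\ge4,\qquad 2\le D<\min(p,H),\qquad 1\le\kappa\le H,\qquad 0<\lambda\le1/13 .\tag{3}$$
Let $\mathcal P=\mathcal P(p,H,D,\kappa,\lambda)$ be the class of distributions such that:

* $\operatorname{Cov}X=I$, $p_h=1/H$ and $\|\Sigma_h\|\le\kappa$ for all $h$;
* $1\le d\le D$ and $\lambda_d\ge\lambda$;
* model (1) and the linearity condition hold with $K=d$.

By (2), the bound on $\Sigma_h$ is automatic when $\kappa=H$. In all examples, $Y$ takes one value in each slice, and we label that value $h$. Model (1) is then verified by checking that $Y$ and $X$ are conditionally independent given the indices. We denote by $\zeta_\delta$ a variable equal to $\pm\delta^{-1/2}$ with probability $\delta/2$ each, and to zero otherwise.

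Let $\widehat\Gamma_n$ be the usual moment estimator of $\Gamma$, with eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$. The estimator of Nkiet (2008) is the smallest minimizer of
$$\sum_{i>\ell}\widehat\lambda_i+k_n(\ell),\qquad 0\le\ell\le p-1.\tag{4}$$
It has a limitation that no choice of $k_n$ removes.

**Proposition 1** *There is $c>0$ such that, if (3) holds, $n\ge H/c$ and $\lambda\le c\min(1,pH/n)$, then for every nonrandom penalty $k_n$ the estimator (4) has worst-case error probability at least $c$ on $\mathcal P$.*

To see this, let $Y$ be uniform on $\{1,\dots,H\}$. Let $u(Y)$ have mean zero and variance one, and be constant on each of the two halves $\{Y\le\lfloor H/2\rfloor\}$ and $\{Y>\lfloor H/2\rfloor\}$. Its two values differ by at least 2. Put $q=p-1$.

First take $X=(u(Y),Z)$, where $Z\in\mathbb R^q$ is independent of $Y$, vanishes with probability $1-1/n$, and is otherwise uniform on the vectors $\pm\sqrt{nq}\,e_j$. This distribution belongs to $\mathcal P$ and has $d=1$. With probability at least $1/e$, exactly one $Z_i$ is nonzero. Condition on this event.

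Let $a_0,a_1,a_2$ be the sample frequencies of the slice containing $Y_i$, of the rest of its half, and of the other half. By Markov's inequality, $a_0\le8/H$ with probability at least $3/4$. The last two sets of slices each have probability at least $1/5$. For small $c$, Chebyshev's inequality therefore gives $a_1,a_2\ge1/10$ with probability at least $3/4$.

Suppose both events occur, and take a unit vector $(\alpha,\beta)$ in the plane spanned by the first axis and $Z_i$. Writing a variance as a sum over pairs, we find that the quadratic form of $\widehat\Gamma_n$ at this vector is at least
$$a_0a_1\frac{nq}{(na_0)^2}\beta^2+4a_1a_2\alpha^2\ \ge\ \min\Big(\frac{pH}{160n},\frac1{25}\Big)=:\rho .$$
Hence $\widehat\lambda_2\ge\rho$ with probability at least $1/(2e)$. If $k_n(2)-k_n(1)<\rho$, the value 1 is then not selected.

Next let the first two coordinates of $X$ be $u(Y)$ and
$$\sqrt{\lambda H/2}\,(\mathbb 1_{Y=1}-\mathbb 1_{Y=2})+\sqrt{1-\lambda}\,\zeta_\delta .$$
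Let the others be copies of $\zeta_\delta$, all copies being independent of one another and of $Y$. This distribution belongs to $\mathcal P$ and has $d=2$. For small $\delta$, all copies in the sample vanish with probability at least $3/4$. Markov's inequality then gives $\widehat\lambda_2\le(\widehat\Gamma_n)_{22}\le4\lambda$ with probability at least $1/2$. Since $4\lambda\le\rho$ for small $c$, the value 2 is not selected on this event if $k_n(2)-k_n(1)\ge\rho$. This proves the proposition.

Thus, for weak signals, (4) can fail with as many as $cpH/\lambda$ observations, even when $\kappa=1$. We shall replace $pH$ by $\sqrt{pH}$ in that case.

## 3 An estimator for arbitrary dimensionality

Fix $\theta>0$. Let $n_h$ be the number of observations in slice $h$, and put
$$m_h=\lfloor n_h/6\rfloor,\qquad w_h=6m_h/n .$$
Discard the slices with $m_h=0$. In every other slice, divide the first $6m_h$ observations, in order of their indices, into six groups of size $m_h$. Denote the group means by $\overline X^{(k)}_{ah}$, for $a=1,2$ and $k=1,2,3$. Define
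$$\widetilde\mu_{ah}=\begin{cases}\overline X^{(1)}_{ah}&\text{if }w_h\big|\overline X^{(1)}_{ah}-\overline X^{(2)}_{ah}\big|^2\le\theta/144,\\[2pt] \overline X^{(3)}_{ah}&\text{otherwise.}\end{cases}\tag{5}$$
So the first mean is kept if the second confirms it, and is replaced by the third if not. Choosing among independent estimates by their mutual distances is a familiar robustness device (see Hsu and Sabato, 2016).

With $\widetilde\mu_a=\sum_hw_h\widetilde\mu_{ah}/\sum_hw_h$, put
$$\widetilde\Gamma_n=\sum_hw_h(\widetilde\mu_{1h}-\widetilde\mu_1)(\widetilde\mu_{2h}-\widetilde\mu_2)',$$
or $\widetilde\Gamma_n=0$ if no slice remains. We do not symmetrize this matrix. Order its complex eigenvalues, counted with algebraic multiplicity, so that $|\widetilde\lambda_1|\ge\dots\ge|\widetilde\lambda_p|$. Our estimator $\widetilde d_n(\theta)$ is the smallest minimizer of
$$\sum_{i>\ell}|\widetilde\lambda_i|+\ell\theta,\qquad0\le\ell\le p .$$
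Equivalently, it is the number of eigenvalues of modulus greater than $\theta$.

Its analysis rests on the following lemma. The bound involves neither the rank nor the largest singular value of the signal.

**Lemma 1** *Let $M_0$ be a real $p\times H$ matrix, let $\Pi$ be an orthogonal projector of $\mathbb R^H$, and let $M=M_0\Pi$ have rank $r$. Suppose that the nonzero eigenvalues of $MM'$ are at least $2\theta$. Let $\xi^{(k)}_{ah}$ $(a\le2,\ k\le3,\ h\le H)$ be independent random vectors of $\mathbb R^p$, where $\xi^{(k)}_{ah}$ has mean $M_0e_h$ and covariance $S_h$. Let column $h$ of $\widetilde M_a$ be $\xi^{(1)}_{ah}$ if $|\xi^{(1)}_{ah}-\xi^{(2)}_{ah}|^2\le\theta/144$, and $\xi^{(3)}_{ah}$ otherwise. Then, with probability at least*
$$1-\frac C{\theta^2}\sum_{h=1}^H\|S_h\|\operatorname{tr}S_h,$$
*the matrix $\widetilde M_1\Pi\widetilde M_2'$ has exactly $r$ eigenvalues of modulus greater than $\theta$.*

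The lemma is false without the replacement step. Take $p=H=r$, $\Pi=I$ and $M_0=sI$. Let $\xi^{(k)}_{ah}$ be zero with probability $1/(1+s^2)$ and $(s+s^{-1})e_h$ otherwise, so that $S_h=e_he_h'$. With $\theta=s^2/2$, the lemma recovers the rank as soon as $s^2/\sqrt r\to\infty$. The product of two unmodified copies, in contrast, is singular with probability tending to one whenever $r\to\infty$ and $s^2=o(r)$.

**Theorem 1** *Assume $\mathbb E|X|^2<\infty$. For all $n,p,H,d$ and all $0<\theta\le\lambda_d/8$,*
$$P\big(\widetilde d_n(\theta)\ne d\big)\le C\Big(\frac{\Delta}{n\theta}\Big)^2+C(d+1)e^{-np_*/8}.\tag{6}$$

The covariance of $X$ need not be known or invertible here. Three consequences are immediate.

1. Let the distribution, the dimension and the partition depend on $n$. The estimator is consistent if $\theta_n\le\lambda_d/8$, $\Delta=o(n\theta_n)$ and $np_*-8\log(d+1)\to\infty$. For standardized $X$, a fixed number of equiprobable slices and $\lambda_d$ bounded below, this allows $p=o(n^2)$.
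2. For a fixed distribution and partition, every penalty with $\theta_n\to0$ and $n\theta_n\to\infty$ is consistent. If also $\sum_n(n\theta_n)^{-2}<\infty$, the Borel–Cantelli lemma gives almost sure convergence. This includes $\theta_n=n^{-\beta}$ for $0<\beta<1/2$.
3. If the right side of (6) is at most $1/8$, the median of the estimates from an odd number $b$ of independent samples of size $n$ has error probability at most $e^{-b/4}$, by Hoeffding's inequality.

## 4 Optimality results

Each term of (6) corresponds to a requirement on the sample size that no estimator can avoid.

**Theorem 2** *Assume (3), and put*
$$n^*=\frac{\sqrt{\kappa pH}}{\lambda}+H\log D .$$

*(i) For every $n$,*
$$\sup_{P\in\mathcal P}P\big(\widetilde d_n(\lambda/8)\ne d\big)\le C(n^*/n)^2 .$$

*(ii) If $n\le n^*/30$, every estimator $\widehat d$ satisfies*
$$\sup_{P\in\mathcal P}P(\widehat d\ne d)\ge1/4 .$$

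With no assumption on the within-slice covariances, the optimal order is therefore $H\sqrt p/\lambda$, since $\log D\le\sqrt p$. When they are bounded by a constant, it is $\sqrt{pH}/\lambda+H\log D$. For $\kappa=1$, our proof of the lower bound $\sqrt{pH}/\lambda$ uses only standard normal regressors, so heavy tails do not change the order of that term.

The penalty in (i) uses $\lambda$, but not $\kappa$ or $D$. One can instead take $\theta=t\sqrt{\kappa pH}/n$, where $\kappa=H$ is always permitted. The first term of (6) is then at most $C/t^2$, simultaneously for all distributions in these classes with $\lambda_d\ge8\theta$.

We have not optimized the constants, and we do not claim an optimal dependence on an error probability tending to zero.

## 5 Proofs

### 5.1 An inequality for determinants

Bordenave et al. (2022) controlled the spectral radius of a matrix with independent entries through the second moment of its characteristic polynomial. With a variance profile, this moment is expressed by permanents (Hachem and Louvaris, 2025; Han and Song, 2026). We follow that approach, but must allow dependence within columns and a signal of arbitrary rank.

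The dependence is handled by the following inequality of Gurvits (2008): every nonnegative $k\times k$ matrix $(a_{ij})$ satisfies
$$\operatorname{per}(a_{ij})\ge\frac{k!}{k^k}\inf_{t_1,\dots,t_k>0}\frac{\prod_i\sum_ja_{ij}t_j}{t_1\cdots t_k}.\tag{7}$$

**Lemma 2** *If a complex $k\times k$ random matrix $Z$ has independent square integrable columns, then*
$$\mathbb E|\det Z|^2\le e^k\operatorname{per}\big(\mathbb E|Z_{ij}|^2\big).$$

*Proof* Write the second moment matrix of column $j$ as $\mathbb EZ_jZ_j^*=\sum_lc_{jl}c_{jl}^*$. Integrating one column at a time gives
$$\mathbb E|\det Z|^2=\sum_{l_1,\dots,l_k}|\det(c_{1l_1},\dots,c_{kl_k})|^2 .$$
By the Cauchy–Binet formula, this is the coefficient of $t_1\cdots t_k$ in $\det(\sum_jt_j\mathbb EZ_jZ_j^*)$, and all coefficients of that polynomial are nonnegative. For positive $t_j$, Hadamard's inequality therefore yields
$$t_1\cdots t_k\,\mathbb E|\det Z|^2\le\det\Big(\sum_jt_j\mathbb EZ_jZ_j^*\Big)\le\prod_i\sum_jt_j\mathbb E|Z_{ij}|^2 .$$
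Apply (7) and $k^k/k!\le e^k$. ∎

### 5.2 Proof of Lemma 1

By scaling, take $\theta=1$. Put $\eta_h=\|S_h\|\operatorname{tr}S_h$ and $\eta=\sum_h\eta_h$, so that $\|S_h\|^2\le\|S_h\|_F^2\le\eta_h$. We may assume that $\eta$ is smaller than a suitable absolute constant, since otherwise the assertion is trivial.

We shall show that
$$g(z)=\frac{\det(zI-\widetilde M_1\Pi\widetilde M_2')}{\det(zI-MM')}$$
has winding number zero along the unit circle, with probability at least $1-C\eta$. For large $r$, the function $g$ need not be close to one. It becomes so after we remove $2H$ scalar factors, none of which winds around the origin.

*Step 1: a determinant identity.* For $0<|z|<2$, define the holomorphic matrices
$$G=(zI-M'M)^{-1},\quad T=GM',\quad Q=\Pi G\Pi,\quad R=I+MGM'=z(zI-MM')^{-1}.$$
Since $T=M'(zI-MM')^{-1}$, we have $\Pi T=T$. The singular value decomposition of $M$ gives
$$\|Q\|,\ \|T\|,\ \|R\|\le3\qquad\text{for }1/2\le|z|\le3/2 .\tag{8}$$

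Let $E_a=\widetilde M_a-M_0$ and $F_a=E_a\Pi$, so that $\widetilde M_a\Pi=M+F_a$. Expanding the right side below shows that
$$zI-(M+F_2)'(M+F_1)=(I-F_2'T')G^{-1}(I-TF_1)-F_2'RF_1 .$$
The identity $\det(I-AB)=\det(I-BA)$ and a Schur complement then give
$$g=\det\left(I-\begin{pmatrix}TF_1&G\\F_2'RF_1&F_2'T'\end{pmatrix}\right)=\det(I-P_2BP_1),$$
where
$$B=\begin{pmatrix}TE_1&G\\E_2'RE_1&E_2'T'\end{pmatrix},\qquad P_1=\operatorname{diag}(\Pi,I),\qquad P_2=\operatorname{diag}(I,\Pi).$$
As $P_1$ and $P_2$ commute, we also have $g=\det(I-P_1BP_2)$. Using $\Pi T=T$ and another Schur complement, we obtain
$$g=\det\begin{pmatrix}I-TE_1&-Q&0\\0&I-(TE_2)'&-E_2'\\-RE_1&0&I_p\end{pmatrix}.\tag{9}$$

*Step 2: the effect of replacement.* Let $t_h(z)'$ be row $h$ of $T(z)$. Put $\mathcal A=\{3/4\le|z|\le5/4\}$ and
$$N_h(x)=\sup_{z\in\mathcal A}|t_h(z)'x| .$$
This is a seminorm, and $N_h(x)\le3|x|$. The mean value inequality for holomorphic functions bounds $N_h(x)^2$ by $C$ times the area integral of $|t_h(z)'x|^2$ over the annulus in (8). Hence every square integrable real random vector $x$ satisfies
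$$\mathbb EN_h(x)^2\le C\|\mathbb Exx'\|.\tag{10}$$

Fix $a$ and $h$. Write $y_k=\xi^{(k)}_{ah}-M_0e_h$, and let $\mathcal R=\{|y_1-y_2|>1/12\}$. Then $P(\mathcal R)\le288\operatorname{tr}S_h$, and column $h$ of $E_a$ is
$$x_{ah}=y_1\mathbb 1_{\mathcal R^c}+y_3\mathbb 1_{\mathcal R}.$$
Its mean is $-\mathbb E(y_1\mathbb 1_{\mathcal R})$. Applying the Cauchy–Schwarz inequality in each direction, we get
$$\mathbb Ex_{ah}x_{ah}'\preceq2S_h,\qquad|\mathbb Ex_{ah}|^2\le\|S_h\|P(\mathcal R)\le C\eta_h.\tag{11}$$
On $\mathcal R^c$ we have $N_h(y_1-y_2)\le1/4$. Independence and (10) therefore give
$$P\big(N_h(x_{ah})>\tfrac12\big)\le P\big(N_h(y_1)>\tfrac12\big)P\big(N_h(y_2)>\tfrac14\big)+P(\mathcal R)P\big(N_h(y_3)>\tfrac12\big)\le C\eta_h .$$
Thus the event $\mathcal E=\{N_h(x_{ah})\le1/2\text{ for all }a,h\}$ has probability at least $1-C\eta$.

*Step 3: removal of the diagonal factors.* For $z\in\mathcal A$, define $u_{ah}(z)=\phi_{ah}(z)x_{ah}$, where
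$$\phi_{ah}(z)=\begin{cases}(1-t_h(z)'x_{ah})^{-1}&\text{if }N_h(x_{ah})\le1/2,\\0&\text{otherwise.}\end{cases}$$
The $2H$ vectors $u_{ah}$ are independent. In both cases $|\phi_{ah}|\le2$ and $|\phi_{ah}-1|\le2N_h(x_{ah})$. By (10), (11) and the Cauchy–Schwarz inequality, $|\mathbb E(u_{ah}-x_{ah})|\le C\|S_h\|$. Consequently
$$\mathbb Eu_{ah}u_{ah}^*\preceq8S_h,\qquad|\mathbb Eu_{ah}|^2\le C\eta_h.\tag{12}$$

Let $U_a$ have columns $u_{ah}$, and let $\Omega_a$ be $TU_a$ with its diagonal set to zero. Put
$$\mathcal D=\begin{pmatrix}I-\Omega_1&-Q&0\\0&I-\Omega_2'&-U_2'\\-RU_1&0&I_p\end{pmatrix},\qquad F(z)=\det\mathcal D .$$
In (9), divide column $h$ by $1-t_h'x_{1h}$ and row $H+h$ by $1-t_h'x_{2h}$, for each $h\le H$. These rows and columns meet only in the zero block. So, on $\mathcal E$,
$$g(z)=F(z)\prod_{a,h}\big(1-t_h(z)'x_{ah}\big).\tag{13}$$
The next two steps prove, without conditioning on $\mathcal E$, that
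$$\mathbb E|F(z)-1|^2\le C\eta\qquad\text{for each }z\in\mathcal A.\tag{14}$$

*Step 4: recentring.* Let $\mathcal D_0$ be the matrix obtained from $\mathcal D$ by setting all $U_a$ and $\Omega_a$ to zero. It has determinant one, and its inverse is obtained by changing $-Q$ to $Q$.

Put $\mathcal B=\mathcal D_0-\mathbb E\mathcal D$. By (8) and (12), $\|\mathcal B\|_F^2\le C\eta$. Moreover,
$$\operatorname{tr}(\mathcal D_0^{-1}\mathcal B)=\operatorname{tr}\mathbb E\Omega_1+\operatorname{tr}\mathbb E\Omega_2=0 .$$
The eigenvalues $\beta_i$ of $\mathcal D_0^{-1}\mathcal B$ thus have sum zero, and $\sum_i|\beta_i|^2\le C\eta$ by Schur's inequality. For small $\eta$, we expand $\sum_i\log(1-\beta_i)$ and apply the resolvent identity to $\mathcal G=(\mathbb E\mathcal D)^{-1}$. This gives
$$|\det\mathbb E\mathcal D-1|\le C\eta,\qquad\|\mathcal G\|\le C,\qquad\|\mathcal G-\mathcal D_0^{-1}\|_F^2\le C\eta.\tag{15}$$

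With a circle denoting centring, set
$$V_1=\begin{pmatrix}\Omega_1^\circ\\0\\RU_1^\circ\end{pmatrix},\quad V_2=\begin{pmatrix}0\\\Omega_2^\circ\\U_2^\circ\end{pmatrix},\quad J_1=\begin{pmatrix}I_H\\0\\0\end{pmatrix},\quad J_2=\begin{pmatrix}0\\I_H\\0\end{pmatrix}.$$
The columns $v_{ah}$ of $V_1$ and $V_2$ are independent and centred. Each is the image of $u_{ah}^\circ$ under a nonrandom linear map of norm at most $C$. By (12), the matrices $\Lambda_{ah}=\mathbb Ev_{ah}v_{ah}^*$ satisfy
$$\sum_{a,h}\|\Lambda_{ah}\|_F^2\le C\eta.\tag{16}$$
Since $\mathcal D=\mathbb E\mathcal D-V_1J_1'-J_2V_2'$, we have
$$F=\det(\mathbb E\mathcal D)\det(I-W),\qquad W=\begin{pmatrix}J_1'\mathcal GV_1&J_1'\mathcal GJ_2\\V_2'\mathcal GV_1&V_2'\mathcal GJ_2\end{pmatrix}.\tag{17}$$

*Step 5: the second moment.* Let $A=(\mathbb E|W_{ij}|^2)$, with $H\times H$ blocks $A_{ab}$. We need four estimates.

* Column $h$ of $A_{11}$ is the diagonal of $J_1'\mathcal G\Lambda_{1h}\mathcal G^*J_1$. Hence $\|A_{11}\|_F^2\le C\eta$ by (16). The same argument for rows gives $\|A_{22}\|_F^2\le C\eta$.
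* All row and column sums of $A_{12}$ are at most $\|\mathcal G\|^2$. Hence $\|A_{12}\|\le C$.
* We have $(A_{21})_{hk}=\operatorname{tr}(\overline{\Lambda_{2h}}\,\mathcal G\Lambda_{1k}\mathcal G^*)$. After vectorization, this writes $A_{21}$ as a product of two matrices of Frobenius norm at most $C\sqrt\eta$. Hence $\|A_{21}\|_1\le C\eta$.
* The matrices $J_1'\mathcal D_0^{-1}V_1=\Omega_1^\circ$ and $V_2'\mathcal D_0^{-1}J_2=(\Omega_2^\circ)'$ have zero diagonal. On the diagonal of $W$ we may therefore replace $\mathcal G$ by $\mathcal G-\mathcal D_0^{-1}$. Hence $\operatorname{tr}A\le2\max_{a,h}\|\Lambda_{ah}\|\,\|\mathcal G-\mathcal D_0^{-1}\|_F^2\le C\eta$.

For $k\ge2$, expand $\operatorname{tr}A^k$ into $2^k$ traces of cyclic products of blocks. The two terms $\operatorname{tr}A_{aa}^k$ are at most $\|A_{aa}\|_F^k$. Every other product contains $j\ge1$ factors $A_{21}$, the same number of factors $A_{12}$, and $k-2j$ diagonal blocks. Bound one factor $A_{21}$ in nuclear norm and all other factors in operator norm. This yields
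$$\operatorname{tr}A\le C\eta,\qquad\operatorname{tr}A^k\le(C\sqrt\eta)^k\quad(k\ge2).\tag{18}$$

Now expand in principal minors:
$$\det(I-W)=\sum_{L\subset\{1,\dots,2H\}}(-1)^{|L|}\det W_L .$$
The vector $v_{1h}$ enters only column $h$ of $W$, and $v_{2h}$ enters only row $H+h$. So $\det W_L$ is linear in each vector indexed by $L$ and does not depend on the others. Since these vectors are independent and centred, distinct minors are orthogonal in $L^2$.

Given $V_2$, the columns of $W_L$ are independent, so Lemma 2 applies conditionally. The resulting matrix of conditional second moments has independent rows, so the expectation of its permanent is $\operatorname{per}A_L$. Thus $\mathbb E|\det W_L|^2\le\operatorname{per}(eA)_L$.

Give each directed simple cycle $\gamma$ on $\{1,\dots,2H\}$, loops included, a weight $w(\gamma)$ equal to the product of the entries of $eA$ along it. Every permutation is a family of disjoint cycles. Dropping the disjointness and using (18), we get
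$$1+\mathbb E|\det(I-W)-1|^2\le\sum_L\operatorname{per}(eA)_L\le\prod_\gamma(1+w(\gamma))\le\exp\Big(\sum_{k\ge1}\frac{e^k\operatorname{tr}A^k}k\Big)\le1+C\eta .$$
Together with (15) and (17), this proves (14).

*Step 6: counting the eigenvalues.* The function $F$ is holomorphic in the interior of $\mathcal A$. The mean value inequality, Fubini's theorem and (14) give
$$\mathbb E\sup_{|z|=1}|F(z)-1|^2\le C\eta .$$
With probability at least $1-C\eta$, therefore, (13) holds and each of its factors maps the unit circle into the open disc of centre 1 and radius 1. Then $g$ has no zero on the circle and has winding number zero. By the argument principle, its numerator has as many zeros inside the circle as its denominator, namely $p-r$. The remaining $r$ zeros lie outside. ∎

### 5.3 Proof of Theorem 1

We may assume $np_*\ge30$, since otherwise (6) holds for large $C$. Call slice $h$ *deficient* if $w_h<p_h/3$. Since $nw_h\ge n_h-5$, a deficient slice has $n_h<np_h/2$. By Chernoff's inequality, this has probability at most $e^{-np_*/8}$.

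Put $g_h=(1,\Gamma^{-1/2}\tau_h)\in\mathbb R\times\operatorname{range}\Gamma$, the inverse being taken on the range. Then $\sum_hp_hg_hg_h'$ is the identity of this space, which has dimension $d+1$. By Markov's inequality,
$$\sum_{h\text{ deficient}}p_h|g_h|^2\le\frac14\tag{19}$$
with probability at least $1-4(d+1)e^{-np_*/8}$. On this event $\sum_hw_hg_hg_h'\succeq I/4$. In other words, for all $v\in\mathbb R^p$ and $t\in\mathbb R$,
$$\sum_hw_h(v'\tau_h-t)^2\ge\tfrac14(t^2+v'\Gamma v).$$
Set $\mu_w=\sum_hw_h\mu_h/\sum_hw_h$. Taking $t=v'(\mu_w-\mathbb EX)$ gives
$$\Gamma_w:=\sum_hw_h(\mu_h-\mu_w)(\mu_h-\mu_w)'\succeq\Gamma/4 .$$
The range of $\Gamma_w$ is contained in that of $\Gamma$. Hence $\Gamma_w$ has rank $d$, and its nonzero eigenvalues are at least $\lambda_d/4\ge2\theta$.

Condition on slice labels for which (19) holds. Over the retained slices, the vectors $\xi^{(k)}_{ah}=\sqrt{w_h}\,\overline X^{(k)}_{ah}$ are independent, with means $\sqrt{w_h}\mu_h$ and covariances $S_h=6\Sigma_h/n$. Let $\Pi$ project onto the orthogonal complement of $(\sqrt{w_h})_h$. In the notation of Lemma 1, $MM'=\Gamma_w$ and, by (5), $\widetilde M_1\Pi\widetilde M_2'=\widetilde\Gamma_n$. The conditional error probability is thus at most $C\Delta^2/(n\theta)^2$, and (6) follows. ∎

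### 5.4 Proof of Theorem 2

For (i), put $t=n/n^*$. We may assume $t\ge8$. By (2), the first term of (6) is at most $C/t^2$. The second is at most $CD^{1-t/8}\le C2^{1-t/8}$, which is also at most a constant times $t^{-2}$.

For (ii), the assumption $n\le n^*/30$ implies that at least one of the following two cases holds.

*Case 1: $n\le\sqrt{\kappa pH}/(15\lambda)$.* We use the chi-square method for mixtures (Ingster and Suslina, 2003). Put
$$q=p-1,\qquad r=2\max\big(1,\lfloor H/(4\kappa)\rfloor\big),\qquad v=\min(\kappa,H/2),\qquad v_0=\frac{H-rv}{H-r}.$$
Then $H/(4\kappa)\le r\le H/2$, $\max(1,\kappa/2)\le v\le\kappa$ and $rv\le H$. It follows that
$$0\le v_0\le1,\qquad rv\ge H/8,\qquad rv^2\ge\kappa H/16.\tag{20}$$

Let $U$ be standard normal, with distribution function $\Phi$ and density $\varphi$, and let $J=\lceil H\Phi(U)\rceil$. Given $U$, let $Z$ be $N(0,vI_q)$ if $J\le r$ and $N(0,v_0I_q)$ otherwise. Then $X=(U,Z)$ has identity covariance, and it is standard normal when $\kappa=1$.

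Take $b\in\{\pm q^{-1/2}\}^q$ and signs $\epsilon_1,\dots,\epsilon_r$ with $\epsilon_{2j}=-\epsilon_{2j-1}$. Set $Y=J$ if $J>r$. If $J\le r$, let
$$P(Y=h\mid X)=\frac{1+\gamma\epsilon_h\operatorname{sign}(b'Z)}r\quad(h\le r),\qquad\gamma^2=\frac{\pi H\lambda}{2rv}\le4\pi\lambda<1 .$$
Call this distribution $P_{b,\epsilon}$, and let $P_0$ be the one obtained with $\gamma=0$.

We check that these distributions belong to $\mathcal P$. The slices are equiprobable, and $U$ and $Z$ are independent within each slice. There, $U$ is a standard normal variable conditioned on an interval, so its variance is at most one. The second moment matrix of $Z$ is $vI$ or $v_0I$, because the sign function is odd. Hence $\|\Sigma_h\|\le\kappa$.

The event $\{Y\le\lfloor H/2\rfloor\}$ has the form $\{U\le u_0\}$ with $|u_0|<1$. Therefore
$$\operatorname{Var}\mathbb E(U\mid Y)\ge\frac{\varphi(u_0)^2}{\Phi(u_0)(1-\Phi(u_0))}\ge4\varphi(1)^2>\lambda .$$
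The mean of $Z$ in slice $h$ is $\gamma\epsilon_h\sqrt{2v/\pi}\,b$ for $h\le r$, and zero otherwise. Since $\sum_h\epsilon_h=0$ and $\mathbb E(U\mid Y=h)$ is the same for all $h\le r$, the matrix $\Gamma$ is block diagonal. It has rank one under $P_0$. Under $P_{b,\epsilon}$ it has the additional eigenvalue $2rv\gamma^2/(\pi H)=\lambda$. Finally, model (1) and the linearity condition hold with the index $U$ under $P_0$, and with the indices $(U,b'Z)$ under $P_{b,\epsilon}$.

Let $\chi^2$ be the chi-square divergence of the uniform mixture of the $P_{b,\epsilon}^{\otimes n}$ from $P_0^{\otimes n}$. For two independent draws $(b,\epsilon)$ and $(\tilde b,\tilde\epsilon)$, put $\rho=b'\tilde b$. The formula for the correlation of Gaussian signs gives
$$1+\chi^2=\mathbb E\Big(1+\frac{\gamma^2}H\cdot\frac2\pi\arcsin(\rho)\sum_{h\le r}\epsilon_h\tilde\epsilon_h\Big)^n .$$
The sum is twice a sum of $r/2$ independent signs, and $|\frac2\pi\arcsin\rho|\le|\rho|$. Using $1+x\le e^x$, $\cosh x\le e^{x^2/2}$ and (20), we obtain
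$$1+\chi^2\le\mathbb Ee^{sq\rho^2},\qquad s=\frac{rn^2\gamma^4}{H^2q}\le\frac{8\pi^2n^2\lambda^2}{\kappa pH}\le\frac38 .$$
The variable $\sqrt q\rho$ is a normalized sum of independent signs, so its even moments are at most those of a standard normal variable. Hence $1+\chi^2\le(1-2s)^{-1/2}\le2$. The total variation distance is then at most $1/2$, and every estimator has worst-case error probability at least $1/4$.

*Case 2: $n\le(H\log D)/6$.* Let $k=\min(D,\lfloor H/2\rfloor)\ge2$. Since $D\le2k\le k^2$, we have $n\le(H\log k)/3$.

For each $\omega\subset\{1,\dots,k\}$ containing 1, let $Y$ be uniform on $\{1,\dots,H\}$. For $j\in\omega$, let coordinate $j$ of $X$ be
$$\sqrt{H/2}\,(\mathbb 1_{Y=2j-1}-\mathbb 1_{Y=2j}).$$
Let the other coordinates be independent copies of $\zeta_\delta$, independent of $Y$. Hiding a moment in a rare event in this way goes back to Bahadur and Savage (1956). Here $\operatorname{Cov}X=I$, $\Sigma_h\preceq I$, and $\Gamma$ is the projector onto the coordinates in $\omega$. Taking these coordinates as indices, we see that the distribution belongs to $\mathcal P$, with $K=d=|\omega|$.

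Give $\omega$ the uniform prior. As $\delta\to0$, each sample law converges in total variation to the one in which the coordinates outside $\omega$ vanish. It suffices to bound the Bayes risk in this limit.

Let $L$ count the indices $j\in\{2,\dots,k\}$ for which slices $2j-1$ and $2j$ are both empty. Given the data, the membership of such an index in $\omega$ is a fair coin toss, independent of the other memberships. The conditional error probability is therefore at least $1/2$ on $\{L>0\}$.

Put $a=(1-2/H)^n$. Since $H\ge4$, we have $a\ge e^{-3n/H}\ge1/k$. Also $\mathbb EL=(k-1)a$, and two given pairs of slices are both empty with probability $(1-4/H)^n\le a^2$. Thus
$$P(L>0)\ge\frac{(\mathbb EL)^2}{\mathbb EL^2}\ge\frac{(k-1)a}{1+(k-2)a}\ge\frac12 .$$
The limiting Bayes risk is at least $1/4$, and so is the supremum of the error probability over $\mathcal P$. ∎
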